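\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bb}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\title{Exact Worst-Case Risk for Risk-Aware Control Barrier Functions with Convex Drift Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case risk of a class of control barrier function (CBF) conditions for stochastic differential equations. The class contains both stochastic CBFs (S-CBFs) and the risk-aware CBFs (RA-CBFs) of Black et al. It is specified by smooth, level-dependent bounds on the drift and variance of the barrier. The drift bound is nonnegative at zero and convex wherever it is positive, and the variance bound is nondecreasing and positive away from zero. We prove that the probability of leaving the safe set by time $T$ is at most the probability that an explicit scalar diffusion meets an explicit curve. When the initial barrier level is positive and this bound is below one, systems with two states approach it, so it cannot be lowered. In that case it is strictly smaller than the S-CBF bound at every finite noise level, and strictly smaller than the RA-CBF bound for $T\ge1$. For $T<1$ the RA-CBF bound can fail, and ours replaces it. We evaluate the result on a mobile robot and a highway merge.
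\end{abstract}

\section{Introduction}

A controller can use only as much of its risk allowance as its certificate is able to account for. Control barrier functions (CBFs) \cite{Ames} are attractive certificates because they reduce safety to one inequality that is affine in the input, which a quadratic program (QP) can enforce online. Under Brownian noise, such an inequality typically yields an upper bound on the probability of failure. Any slack in that bound excludes inputs that would have been acceptable.

The standard bounds come from supermartingale inequalities \cite{Kushner,Prajna} and underlie stochastic CBFs (S-CBFs) \cite{Santoyo}. They do not involve the noise intensity. Black, Fainekos, Hoxha, Prokhorov and Panagou \cite{Black} introduced risk-aware CBFs (RA-CBFs), which limit the time integral of the generator. Their main result is an error-function bound that is smaller than the S-CBF bound when the noise is weak enough. Noise-dependent bounds have since been obtained for discrete-time CBFs \cite{Cosner,Lin} and for tubes around nominal trajectories \cite{Liu}. For a given closed loop, the risk can be characterized by a partial differential equation \cite{Chern} or by necessary and sufficient barrier conditions \cite{Xue}. Both require a new function on the full state space. We instead ask for the best bound implied by the scalar inequalities that a given barrier satisfies.

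The closest answer comes from gambling theory. Sudderth and Weerasinghe \cite{SW} showed, under regularity conditions, that a scalar process is most likely to reach a goal by a deadline if its variance and its drift-to-variance ratio are both maximized, provided one choice maximizes both. This covers nonpositive drift bounds. Related scalar comparisons are used for safety in \cite{Pham,Wang}. If the drift may be positive and the noise is bounded only from above, however, that ratio is unbounded. This happens for every S-CBF condition with a positive constant term. It is unavoidable when noise pushes the barrier away from zero. The optimality of switching noise off is known in other variance control problems \cite{Ocone}.

Our contributions are the following.
\begin{itemize}
\item We define a barrier condition that contains S-CBFs and RA-CBFs. For the drift and noise bounds of Definition~\ref{def.env}, in which the drift bound may be positive as long as it is convex there, we bound the risk by a scalar crossing probability. We prove that this is the exact worst case whenever it is below one and the initial level is positive (Theorem~\ref{thm.main}).
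\item Under the same two provisos, we show that it is strictly below the bound of \cite[Thm.~2]{Black} for $T\ge1$, and strictly below the S-CBF bound at every finite noise level. We give a counterexample to \cite[Thm.~2]{Black} with $T<1$.
\item We derive closed-form estimates under sign conditions on the drift bound, and apply them to the case studies of \cite{Black}.
\end{itemize}
For nonpositive drift bounds, the scalar comparison behind Theorem~\ref{thm.main} is essentially that of \cite{SW}. The new parts are the extremal process for drift bounds that take positive values, the unified barrier condition, and the approximation of the worst case by Lipschitz control systems. Our proof uses the known principle that convexity of a value function makes the largest variance extremal \cite{Hajek,EJS}. The work is to establish that convexity in the presence of a sticky boundary and a moving one.

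\section{Preliminaries and Problem Formulation}

We write $c^\pm=\max\{\pm c,0\}$ and $\erfc=1-\erf$. For a function on $[0,1]$, $\|\cdot\|$ is the supremum norm, and smooth means $C^\infty$ up to the endpoints. For a standard Wiener process $W$ and $d>0$, the reflection principle gives
\begin{equation}\label{eq.refl}
P\Big(\max_{t\le T}W_t\ge d\Big)=\erfc\big(d/\sqrt{2T}\big).
\end{equation}

\subsection{Preliminaries}

Consider the system
\begin{equation}\label{eq.sys}
d\bb x_t=\big(f(\bb x_t)+g(\bb x_t)\bb u_t\big)dt+\sigma(\bb x_t)d\bb w_t
\end{equation}
with state in $\R^n$, input in $\mathcal U\subseteq\R^m$, locally Lipschitz coefficients, and a standard Wiener process $\bb w$. Let $B:\R^n\to[0,\infty)$ be $C^2$, let $S=\{B<1\}$ be the safe set, and suppose that the initial state satisfies $B(\bb x_0)\le\gamma<1$. With $\tau$ the exit time from $S$, the \emph{risk} over a horizon $T>0$ is $\rho=P(\tau\le T)$. Inputs are progressively measurable and such that a solution exists on $[0,\min\{\tau,T\}]$. It\^o's formula gives
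\[
dB(\bb x_t)=\Gamma_B(\bb x_t,\bb u_t)dt+L_\sigma B(\bb x_t)d\bb w_t,
\]
where $L_\sigma B=\nabla B^\top\sigma$ and
\[
\Gamma_B=\nabla B^\top(f+g\bb u)+\tfrac12\mathrm{Tr}(\sigma^\top\nabla^2B\,\sigma).
\]
The S-CBF bound is as follows; see \cite{Kushner,Santoyo} and \cite[Lemma~IV.1]{Liu}.

\begin{Theorem}\label{thm.scbf}
If $\Gamma_B\le\beta-\alpha B$ up to time $\tau$, with $\alpha,\beta\ge0$, then $\rho\le\bar R(T,\gamma)$, where
\[
\bar R(s,z)=\begin{cases}
1-(1-z)e^{-\beta s},&\alpha\ge\beta,\\
ze^{-\alpha s}+\beta\int_0^se^{-\alpha t}dt,&\alpha<\beta.
\end{cases}
\]
\end{Theorem}

For $0<\alpha<\beta$, the version quoted in \cite{Black} is $\frac\beta\alpha-(\frac\beta\alpha-\gamma)e^{-\beta T}$, which is larger. We compare against the smaller quantity $\bar R$.

An RA-CBF controller \cite{Black} uses the constant $\eta=\sup_S\|L_\sigma B\|$. For a Lipschitz class-$\mathcal K_\infty$ function $\kappa$ and a number $h_0\ge0$, it enforces
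\begin{equation}\label{eq.racbf}
\Gamma_B\le\kappa(h_t),\qquad h_t=h_0-\int_0^t\Gamma_B\,ds.
\end{equation}
Written in terms of $h_0$, the assertion of \cite[Thm.~2]{Black} is
\begin{equation}\label{eq.old}
\rho\le\erfc\left(\frac{1-\gamma-h_0}{\sqrt2\,\eta T}\right).
\end{equation}

\subsection{Problem Formulation}

The dependence of \eqref{eq.old} on the horizon needs correction.

\begin{Example}\label{ex.counter}
Take $dx=-\frac12x\,dt+x\,dw$, $B=x^2$, $B(x_0)=\gamma=\frac12$ and $T=0.1$. Then $\Gamma_B=0$ and $\eta=2$, so \eqref{eq.racbf} holds with $h_0=0$. The right side of \eqref{eq.old} is $\erfc(2.5/\sqrt2)<0.013$. But $B(x_t)=\frac12e^{2w_t-2t}$, so
\[
\rho\ge P(2w_T\ge\ln2+0.2)\ge P(W_1\ge1.42)>0.07.
\]
\end{Example}

The discrepancy arises because the proof in \cite{Black} represents a variable of variance $\eta^2t$ by $\eta\sqrt t\,w_t$. Replacing $\sqrt2\,T$ by $\sqrt{2T}$ in \eqref{eq.old} gives a valid bound, and that scaling is used for a stabilization problem in \cite{Black2}. The repaired bound still ignores the nonnegativity of $B$ and the variation of the noise with the level of $B$. It can also exceed the S-CBF bound. This leads to the following problem.

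\begin{Problem}\label{prob}
Give a barrier condition that contains both \eqref{eq.racbf} and the S-CBF condition and allows a level-dependent noise bound. Find the supremum of $\rho$ over all systems and controllers that satisfy it.
\end{Problem}

\section{Risk-Aware Control Barrier Functions with Exact Bounds}

We address Problem~\ref{prob} for the following scalar data.

\begin{Definition}\label{def.env}
An \textbf{envelope} is a pair of functions $(b,\eta)$ on $[0,1]$ such that
\begin{enumerate}
\item $b$ and $a=\eta^2/2$ are smooth;
\item $\eta$ is nonnegative, nondecreasing, and positive on $(0,1]$;
\item $b(0)\ge0$, and $b''(z)\ge0$ whenever $b(z)>0$.
\end{enumerate}
Both functions are extended continuously by constants outside $[0,1]$.
\end{Definition}

For example, $b$ may be $0$ or $\beta-\alpha z$, and $\eta$ may be a positive constant or a positive multiple of $\sqrt z$.

Define the \emph{front} $\ell$ by
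\[
\ell'(s)=-b^+(\ell(s)),\qquad\ell(0)=1.
\]
If $b(1)\le0$, then $\ell\equiv1$. If $b(1)>0$, uniqueness for this equation gives $b(\ell(s))>0$ for all $s$, so $\ell'=-b(\ell)$. In that case $\ell(s)$ is the level from which $\dot z=b(z)$ reaches $1$ in time $s$. In both cases $\ell$ is nonincreasing, and it is smooth while it is positive.

Let $Z\ge0$ be a weak solution of
\begin{equation}\label{eq.Z}
dZ_t=b(Z_t)dt+\eta(Z_t)\mathbf 1_{\{Z_t>0\}}dW_t,\qquad Z_0=z\ge0.
\end{equation}
One exists by standard constructions \cite[Ch.~IV]{IW}. If $\eta(0)=0$, the coefficients are bounded and continuous, and a solution cannot become negative because $b(0)\ge0$. If $\eta(0)>0=b(0)$, stop the diffusion with coefficients $(b,\eta)$ at zero. If $\eta(0)$ and $b(0)$ are positive, reflect that diffusion at zero with regulator $\Lambda$, and change time by the inverse of $t+\Lambda_t/b(0)$. This makes zero a sticky point. Set
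\begin{equation}\label{eq.R}
R(T,z)=P\big(\exists t\in[0,T]:Z_t\ge\ell(T-t)\big).
\end{equation}
Thus $R(T,z)=1$ for $z\ge\ell(T)$. We will see that $R$ does not depend on the choice of weak solution.

The following lemma supplies convex approximations of $R$.

\begin{Lemma}\label{lem}
Let $(b,\eta)$ be an envelope with $\ell(T)>0$, and let
\[
D=\{(s,z):0\le s\le T,\ 0\le z\le\ell(s)\}.
\]
For each $\eps\in(0,\frac12)$ there are a constant $C_\eps$ and a smooth function $\phi:[0,1]\to[0,1]$, vanishing on $[0,1-\eps]$, with the following property. For each $\delta\in(0,1]$, with $a_\delta(z)=a(z)+\delta(1-z)$, there is $V\in C^{1,2}(D)$ such that
\begin{gather}
V_s=a_\delta V_{zz}+bV_z,\quad V(0,\cdot)=\phi,\quad V(s,\ell(s))=1,\label{eq.pde}\\
0\le V\le1,\qquad V_z\ge0,\qquad0\le V_{zz}\le C_\eps.\label{eq.signs}
\end{gather}
Moreover, $V_{zz}$ vanishes on the side $z=0$, and also on the side $z=\ell(s)$ if $b(1)>0$.
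\end{Lemma}

\begin{proof}
\emph{Initial data.} Put $r=b^-(1)/a(1)$. Since $b^-/a$ is Lipschitz on $[\frac12,1]$, it has an affine majorant $k$ there with $k(1)=r$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $[0,1-\eps]$ and to $1$ near $1$. Define $\phi(0)=0$ and
\[
\phi'(z)=c\,\zeta(z)\exp\Big(\int_1^zk(y)\,dy\Big),
\]
with $c>0$ chosen so that $\phi(1)=1$. Then $\phi''\ge k\phi'\ge0$. Hence $a_\delta\phi''+b\phi'\ge0$ on $[0,1]$. Also $\phi''(0)=0$ and $\phi''(1)=r\phi'(1)$.

\emph{Construction.} Consider on $D$ the problem
\begin{equation}\label{eq.p}
\begin{gathered}
p_s=(a_\delta p_z+bp)_z,\qquad p(0,\cdot)=\phi',\\
p_z(s,0)=0,\qquad p_z(s,\ell(s))=r\,p(s,\ell(s)).
\end{gathered}
\end{equation}
In the variable $y=z/\ell(s)$, this is a linear, uniformly parabolic Robin problem on a rectangle. Its coefficients are smooth, and its smooth initial data satisfy the boundary conditions. Such a problem has a solution that is $C^{1,2}$ on the closed rectangle \cite[Thm.~IV.5.3]{LSU}. By interior regularity, $p$ is smooth off the parabolic boundary, which consists of the sides $s=0$, $z=0$ and $z=\ell(s)$.

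On $z=\ell(s)$ we have
\begin{equation}\label{eq.flux}
a_\delta p_z+bp=-\ell'p.
\end{equation}
Indeed, if $b(1)>0$, then $r=0$ and $\ell'=-b(\ell)$. Otherwise $\ell\equiv1$ and $a_\delta(1)r=-b(1)$. Define
\[
V(s,z)=1-\int_z^{\ell(s)}p(s,y)\,dy.
\]
Differentiating in $s$ and using \eqref{eq.p} and \eqref{eq.flux} gives \eqref{eq.pde}. The assertions about $V_{zz}=p_z$ on the sides follow from \eqref{eq.p}.

\emph{Monotonicity.} On the rectangle write $p=e^{K_1(y-1/2)^2+K_2s}\tilde p$ with $K_1>r$. Then $\tilde p_y=K_1\tilde p$ at $y=0$, and $\tilde p_y=(r-K_1)\tilde p$ at $y=1$. These identities exclude a negative minimum of $\tilde p$ at either end. For large $K_2$, the zeroth-order coefficient in the equation for $\tilde p$ is negative, which excludes one off the parabolic boundary. Since $\phi'\ge0$, we get $V_z=p\ge0$.

The function $V_s$ is continuous on $D$ and solves the same differential equation as $V$. On the three sides it equals $a_\delta\phi''+b\phi'$, $b(0)p$ and $-\ell'p$, respectively. All three are nonnegative, so $V_s\ge0$ by the maximum principle. In particular, $0\le\phi\le V\le1$.

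\emph{Convexity.} The function $\omega=V_{zz}$ is continuous on $D$ and nonnegative on the parabolic boundary. Elsewhere it satisfies
\begin{equation}\label{eq.omega}
\omega_s=a_\delta\omega_{zz}+(2a_\delta'+b)\omega_z+(a''+2b')\omega+b''p.
\end{equation}
At points where $b(z)\le0$, we have $a_\delta\omega=V_s-bp\ge0$. Put $K_3=1+\|a''+2b'\|$, and suppose that $e^{-K_3s}\omega$ has a negative minimum. It must lie off the parabolic boundary, at a point where $b>0$ and hence $b''p\ge0$. There $\omega_z=0$, $\omega_{zz}\ge0$ and $\omega_s\le K_3\omega$. Equation \eqref{eq.omega} gives $(K_3-a''-2b')\omega\ge0$, a contradiction. Thus $\omega\ge0$.

\emph{A bound independent of $\delta$.} Let $d_0=\ell(T)/2$ and $\lambda=1+2\|b\|/a(d_0)$. On the strip $\ell(s)-d_0\le z\le\ell(s)$ we have $a_\delta\ge a(d_0)$. There the function $U=A(1-e^{-\lambda(\ell(s)-z)})$, with $A>0$, satisfies
\[
U_s-a_\delta U_{zz}-bU_z=A\lambda e^{-\lambda(\ell-z)}(\ell'+\lambda a_\delta+b)\ge0.
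\]
Choose $A$, independently of $\delta$, so that $U\ge1$ on $z=\ell(s)-d_0$ and $U(0,\cdot)\ge1-\phi$ on $[1-d_0,1]$. The maximum principle gives $1-V\le U$ on the strip. Both sides vanish on $z=\ell(s)$, so $p(s,\ell(s))\le A\lambda$. By convexity, $p\le A\lambda$ on $D$.

It follows that $\omega\le\max\{\|\phi''\|,rA\lambda\}$ on the parabolic boundary. At a positive maximum of $e^{-K_3s}\omega$ off that boundary, \eqref{eq.omega} gives $\omega\le\|b''\|A\lambda$. We may therefore take
\[
C_\eps=e^{K_3T}\max\{\|\phi''\|,\ rA\lambda,\ \|b''\|A\lambda\}.\qedhere
\]
\end{proof}

We now state the barrier condition. It retains the integrator state of \cite{Black}, but lets the envelope replenish it.

\begin{Definition}\label{def.cbf}
Let $(b,\eta)$ be an envelope, and suppose that
\begin{equation}\label{eq.noise}
\|L_\sigma B(\bb x)\|\le\eta(B(\bb x)),\qquad\bb x\in S.
\end{equation}
Given $h_0\ge0$, define the \emph{reserve} $h_t$ by
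\begin{equation}\label{eq.h}
\dot h_t=b(B(\bb x_t)+h_t)-\Gamma_B(\bb x_t,\bb u_t).
\end{equation}
A controller is a \textbf{$(b,\eta)$-RA-CBF controller} if, for some Lipschitz, increasing $\kappa:\R\to\R$ with $\kappa(0)=0$,
\begin{equation}\label{eq.cbf}
\Gamma_B(\bb x_t,\bb u_t)\le b(B(\bb x_t)+h_t)+\kappa(h_t)
\end{equation}
for all $t<\min\{\tau,T\}$.
\end{Definition}

Constraint \eqref{eq.cbf} is affine in the input, so it fits the usual QP. The choice $b=0$ with constant $\eta$ gives \eqref{eq.racbf}. An S-CBF controller for a system obeying \eqref{eq.noise} is the case $b=\beta-\alpha z$, $h_0=0$. Indeed, it has $\dot h\ge-\alpha|h|$, so $h\ge0$ and $\Gamma_B\le b(B)\le b(B+h)+(\alpha+1)h$.

Our main result is the following.

\begin{Theorem}\label{thm.main}
Let $(b,\eta)$ be an envelope, let $T>0$ and $h_0\ge0$, and put $z_0=\gamma+h_0$.

(i) Every system \eqref{eq.sys} under a $(b,\eta)$-RA-CBF controller satisfies
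\begin{equation}\label{eq.main}
\rho\le R(T,z_0).
\end{equation}

(ii) If $\gamma>0$ and $z_0<\ell(T)$, then $R(T,z_0)$ is the supremum of $\rho$ over these systems and controllers, with $\kappa$ allowed to vary. The supremum is unchanged if one allows only two states, a quadratic $B$, and locally Lipschitz feedback in $(\bb x,h)$. If $h_0=0$, one may further require that the feedback be independent of $h$ and satisfy $\Gamma_B\le b(B)$ on $S$.
\end{Theorem}

\begin{proof}
If $z_0\ge\ell(T)$, there is nothing to prove. Assume $z_0<\ell(T)$, and take $V$ from Lemma~\ref{lem}.

\emph{Step 1: an identity.} Let $Y\ge0$ be a continuous It\^o process with deterministic $Y_0<\ell(T)$, drift $\mu_t$, and $d\langle Y\rangle_t=2v_tdt$ with $v$ bounded. Let $H_Y$ be the event that $Y_t\ge\ell(T-t)$ for some $t\le T$. Let $\theta$ be the first such time, with $\theta=T$ on $H_Y^c$. It\^o's formula for $V(T-t,Y_t)$ gives
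\begin{multline}\label{eq.id}
P(H_Y)+\E[\phi(Y_T);H_Y^c]=V(T,Y_0)\\
+\E\int_0^\theta\big[(\mu_t-b)V_z+(v_t-a_\delta)V_{zz}\big]dt,
\end{multline}
where functions are evaluated at $(T-t,Y_t)$. The formula applies up to the boundary of $D$, since in the variable $z/\ell(s)$ the function $V$ is a $C^{1,2}$ limit of smooth functions on a rectangle. The stochastic integral has mean zero because $V_z$ and $v$ are bounded. The same identity holds for every shorter horizon.

\emph{Step 2: convergence to $R$.} Take $Y=Z$ with $z<\ell(T)$. Since $V_{zz}(s,0)=0$, the integrand in \eqref{eq.id} equals $(a-a_\delta)V_{zz}$ even when $Z_t=0$. It therefore lies in $[-\delta C_\eps,0]$, and
\begin{equation}\label{eq.conv}
\begin{aligned}
0&\le V(T,z)-R(T,z)\\
&\le P(H_Z^c,\ Z_T>1-\eps)+\delta C_\eps T.
\end{aligned}
\end{equation}
On $H_Z^c$ we have $Z_T<1$. With $\delta=\eps/(1+C_\eps)$, the right side tends to zero as $\eps\to0$. The same argument gives $V(s,z)\to R(s,z)$ for $0<s\le T$ and $0\le z<\ell(s)$. In particular, $R$ is independent of the choice of $Z$.

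The functions $V$ are bounded by one, and their equations are uniformly parabolic on compact subsets of $\{s>0,\ 0<z<\ell(s)\}$. Interior Schauder estimates \cite{LSU} show that $R$ is smooth on this set and solves $R_s=aR_{zz}+bR_z$ there.

\emph{Step 3: the upper bound.} By \eqref{eq.h} and \eqref{eq.cbf}, $\dot h\ge-\kappa(h)$, so $h_t\ge0$. Put $Y_t=B(\bb x_t)+h_t$, stopped at $\tau$. Since $Y\ge B$ and $\ell\le1$, we have $\theta\le\tau$ and $\{\tau\le T\}\subseteq H_Y$. Before $\theta$,
\[
\mu_t=b(Y_t),\qquad v_t\le a(B(\bb x_t))\le a(Y_t)\le a_\delta(Y_t).
\]
By \eqref{eq.signs} and \eqref{eq.id}, $\rho\le V(T,Y_0)\le V(T,z_0)$. Step 2 now gives \eqref{eq.main}.

\emph{Step 4: a family of systems.} Let $\gamma>0$. Fix $\Delta\in(0,T/2)$, $K\ge0$ and $0<\nu<\min\{\Delta/2,1/4\}$. Let $N$ be the union of the following closed subsets of the $(t,y)$-plane:
\[
\{t\le\Delta\},\quad\{y\le\nu\},\quad\{t\le T-\Delta,\ y\ge\ell(T-\Delta-t)\}.
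\]
The third set is included only if $b(1)>0$. Define the Lipschitz functions
\[
\chi=\min\{1,\mathrm{dist}(\cdot,N)/\nu\},\qquad j(t)=K(1-|t|/\Delta)^+.
\]
We will realize a barrier process $X_t=B(\bb x_t)$, with $X_0=\gamma$, such that
\begin{equation}\label{eq.X}
\begin{aligned}
dX&=[b(X)+j(t)h]\,dt+\eta(X)\chi(t,X)\,dw,\\
\dot h&=b(X+h)-b(X)-j(t)h.
\end{aligned}
\end{equation}
These equations give $h\ge0$. Below level $\nu$ the noise vanishes and the drift of $X$ is at least $-\|b'\|X$. Hence $X$ stays above $y_*=\frac12\min\{\gamma,\nu\}e^{-\|b'\|T}$ on $[0,T]$.

Take the state $\bb x=(\xi,t)$, whose second coordinate is a clock, with $\bb x_0=(\sqrt\gamma,0)$, $B=\xi^2$ and $\mathcal U=\R$. Let $d\xi=u\,dt+\sigma_1dw$, where
\begin{align*}
\sigma_1&=\eta(\xi^2)\chi(t,\xi^2)/(2\xi),\\
u&=\frac\xi2\left[\frac{b(\xi^2)-b(0)}{\xi^2}+\frac{b(0)+j(t)h-\sigma_1^2}{\max\{\xi^2,y_*\}}\right].
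\end{align*}
Both functions extend to $\xi=0$ and are locally Lipschitz, and \eqref{eq.noise} holds. The generator $\Gamma_B=2\xi u+\sigma_1^2$ equals $b(B)+jh$ when $B\ge y_*$, so the closed loop realizes \eqref{eq.X}. When $B<y_*$ and $h\ge0$, we have $\sigma_1=0$ and $\Gamma_B\le b(B)+jh$. Thus \eqref{eq.cbf} holds for all $\bb x\in S$ and $h\ge0$, with $\kappa(h)=(K+\|b'\|+1)h$.

\emph{Step 5: their risk.} We follow \eqref{eq.X} over three time intervals.

On $[0,\Delta]$ there is no noise, $X+h$ moves at speed at most $\|b\|$, and $h_\Delta\le h_0e^{(\|b'\|-K/2)\Delta}$. Choose $K$ so that $h_\Delta\le\Delta$, taking $K=0$ if $h_0=0$. Then $y_1=X_\Delta$ is deterministic, does not depend on $\nu$, and satisfies
\[
|y_1-z_0|\le(\|b\|+1)\Delta.
\]
Take $\Delta$ so small that $y_1<\ell(T)$.

On $[\Delta,T-\Delta]$, apply \eqref{eq.id} to $Y_t=X_{\Delta+t}$ with horizon $T'=T-2\Delta$. The integrand is
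\[
-(a_\delta-a)V_{zz}-a(1-\chi^2)V_{zz}.
\]
After the first $\nu$ units of time, $\chi<1$ only within distance $2\nu$ of a side of $D$ on which $V_{zz}=0$. Since $V_{zz}$ is uniformly continuous, the second term contributes $o(1)$ as $\nu\to0$ with $\eps$ and $\delta$ fixed. Using $V\ge R$, we obtain
\begin{multline}\label{eq.lower}
P(H_Y)+P(H_Y^c,\ X_{T-\Delta}>1-\eps)\\
\ge R(T',y_1)-\delta C_\eps T-o(1).
\end{multline}
On $H_Y$ the system exits by time $T-\Delta$. This is immediate if $\ell\equiv1$. Otherwise $t\mapsto\ell(T-\Delta-t)$ solves the equation for $X$, because $\chi$ vanishes along it. By pathwise uniqueness, $X$ follows this curve to level $1$ once it meets it.

On $[T-\Delta,T]$, let $\pi(\eps,\nu)$ be the infimum of the probability of reaching $1$, over starting levels in $[1-\eps,1)$. During the first $\nu$ units of time, $X$ moves by $O(\sqrt\nu)$ in $L^2$. After that, $\chi=1$ above level $\frac12$, where $X$ is the fixed nondegenerate diffusion with coefficients $(b,\eta)$. The hitting time of $1$ for this diffusion tends to zero in probability as its starting point tends to $1$. Hence $\pi(\eps,\nu)\to1$ as $(\eps,\nu)\to0$.

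By the Markov property, $\rho$ is at least $\pi(\eps,\nu)$ times the left side of \eqref{eq.lower}. Letting $\nu$, $\delta$ and $\eps$ tend to zero, in that order, gives $\sup\rho\ge R(T-2\Delta,y_1)$. Finally, let $\Delta\to0$ and use the continuity of $R$ at $(T,z_0)$ from Step 2.
\end{proof}

\begin{Remark}
The worst case spends its reserve at once and then runs at full noise. It switches the noise off at level zero, and again on reaching the front, from which the drift alone causes failure. For design, one picks $h_0$ with $R(T,\gamma+h_0)\le\rho_d$, where $\rho_d$ is the tolerated risk. By \eqref{eq.conv}, every $V$ from Lemma~\ref{lem} is an upper bound on $R$. Finding it requires one linear equation in one space variable, whatever the dimension of \eqref{eq.sys}.
\end{Remark}

\begin{Remark}\label{rem.convex}
The convexity assumption cannot simply be dropped. Let $b=z(1-z)$, $\eta=1$, $\gamma=\frac12$ and $h_0=0$. Then $\ell\equiv1$, and $Z$ is absorbed at zero before reaching $1$ with positive probability. Hence $\sup_TR(T,\frac12)<1$. A system with drift $b$ can instead keep its noise off until time $T-1$ and then switch it on. Its barrier level at time $T-1$ tends to $1$ as $T\to\infty$, and so does its risk.
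\end{Remark}

We next compare $R$ with the two earlier bounds, beginning with the setting of \cite{Black}.

\begin{Theorem}\label{thm.ra}
Let $b=0$, let $\eta>0$ be constant, and let $0<z<1$. Then
\begin{align*}
R(T,z)&=\sum_{i=0}^\infty\left[\erfc\frac{2i+1-z}{\eta\sqrt{2T}}-\erfc\frac{2i+1+z}{\eta\sqrt{2T}}\right]\\
&<\min\left\{z,\ \erfc\frac{1-z}{\eta\sqrt{2T}}\right\}.
\end{align*}
In particular, if $0<\gamma+h_0<1$, then \eqref{eq.main} is strictly stronger than \eqref{eq.old} for $T\ge1$, and strictly stronger than its repaired version for every $T>0$.
\end{Theorem}

\begin{proof}
Here $R(T,z)$ is the probability that $z+\eta W$ reaches $1$ both before reaching $0$ and by time $T$. The series is the classical formula for this probability, obtained by repeated reflection \cite[Sec.~2.8]{KS}. Removing either requirement strictly increases the probability. Without the deadline it equals $z$. Without the requirement to avoid zero it is given by \eqref{eq.refl}.
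\end{proof}

The comparison with S-CBFs in \cite[Thm.~3]{Black} requires weak noise. The next result has no such restriction. It also identifies the S-CBF bound as the limit of $R$ for unbounded noise.

\begin{Theorem}\label{thm.strict}
Let $(b,\eta)$ be an envelope with $b=\beta-\alpha z$ and $\alpha,\beta\ge0$. If $0<z<1$ and $\bar R(T,z)<1$, then
\[
R(T,z)<\bar R(T,z).
\]
For constant $\eta\to\infty$, the difference is $O(1/\eta)$.
\end{Theorem}

\begin{proof}
The condition $\bar R(T,z)<1$ is equivalent to $z<\ell(T)$. For $\alpha\ge\beta$ this holds because $\ell\equiv1$. For $\alpha<\beta$ it holds because $\bar R$ is the flow of $\dot z=\beta-\alpha z$. The function $\bar R$ is affine in $z$, with $\bar R(0,z)=z$, $\bar R(s,\ell(s))=1$ and
\[
\bar R_s-b\bar R_z=(\alpha-\beta)^+e^{-\beta s}z.
\]
With $H_Z$ and $\theta$ as in Step 1, It\^o's formula gives
\begin{multline}\label{eq.gap}
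\bar R(T,z)-R(T,z)=\E[Z_T;H_Z^c]\\
+(\alpha-\beta)^+\E\int_0^\theta e^{-\beta(T-t)}Z_t\,dt.
\end{multline}
The process $Z$ is nondegenerate near $z$. With positive probability it therefore stays in a compact subinterval of $(0,\ell(T))$ until time $T$. Hence the first term in \eqref{eq.gap} is positive.

Now let $\eta$ be constant, and put $C=1+2\|b\|T$. It\^o's formula for $Z^2$ yields
\[
\E\int_0^\theta Z_t\,dt\le\E\int_0^\theta\mathbf 1_{\{Z_t>0\}}dt\le C/\eta^2.
\]
This bounds the second term in \eqref{eq.gap}. Since $b\le\beta$, for $t<T$ we have
\[
\E[Z_T;H_Z^c]\le\E[Z_\theta;\theta>t]\le\E[Z_t;\theta>t]+\beta(T-t).
\]
For $\eta\ge1/T$, averaging over $t\in[T-1/\eta,T]$ bounds the first term by $(C+\beta)/\eta$.
\end{proof}

Standard one-dimensional tools turn \eqref{eq.R} into explicit estimates. The first one below handles level-dependent noise without the cascade of sublevel sets in \cite[Thm.~4]{Black}. The second is suited to long horizons.

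\begin{Theorem}\label{thm.explicit}
Let $(b,\eta)$ be an envelope, and let $0<z<1$.

(i) If $b\le0$ on $[z,1]$, then
\begin{equation}\label{eq.lamperti}
R(T,z)\le2\erfc\frac{d(z)}{\sqrt{2T}},\qquad d(z)=\int_z^1\frac{dy}{\eta(y)}.
\end{equation}
The leading factor $2$ may be omitted if $b\le0$ on $[0,1]$.

(ii) Suppose that $b(1)\le0<b(0)$ and $\eta(0)>0$. Put $G(y)=\int_0^yb/a$ and
\[
\psi(z)=\int_0^ze^{-G(y)}\left[\frac1{b(0)}+\int_0^y\frac{e^{G(v)}}{a(v)}dv\right]dy.
\]
Then
\[
1-\frac{\psi(1)}T\le R(T,z)\le\frac{\psi(z)+T}{\psi(1)}.
\]
\end{Theorem}

\begin{proof}
In both cases $\ell\equiv1$, so $R(T,z)=P(\tau_1\le T)$, where $\tau_1$ is the hitting time of $1$ by $Z$.

(i) On time intervals where $0<Z<1$, the process $-d(Z)$ has differential $(b/\eta-\eta'/2)(Z)\,dt+dW$. Its drift is nonpositive wherever $b\le0$. If $\tau_1\le T$ and $t'$ is the last visit to $z$ before $\tau_1$, it follows that $W_{\tau_1}-W_{t'}\ge d(z)$. By L\'evy's theorem \cite[Sec.~3.6]{KS}, the process $W_t-\min_{s\le t}W_s$ has the law of $|W|$. Hence $R(T,z)\le P(\max_{t\le T}|W_t|\ge d(z))$, and \eqref{eq.refl} gives \eqref{eq.lamperti}.

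If $b\le0$ everywhere, $Z$ is a nonnegative supermartingale and cannot leave zero. On $\{\tau_1\le T\}$ we may then take $t'=0$ and apply \eqref{eq.refl} directly.

(ii) We have $a\psi''+b\psi'=1$ and $b(0)\psi'(0)=1$. Thus $\psi(Z_t)-t$ is a martingale up to $\tau_1$. With $\theta=\min\{\tau_1,T\}$, this gives $\E\psi(Z_\theta)=\psi(z)+\E\theta$. The claim follows from $\psi(1)R\le\E\psi(Z_\theta)\le\psi(1)$ and $T(1-R)\le\E\theta\le T$.
\end{proof}

For example, let $b=\beta-\alpha z$ with $0<\beta<\alpha$, and let the constant $\eta$ tend to zero. Laplace's method gives $\eta^2\ln\psi(z)\to\alpha((z-\beta/\alpha)^+)^2$ for $0<z\le1$. For fixed $z_0,\rho_d\in(0,1)$, part (ii) then shows that the longest horizon with $R(T,z_0)\le\rho_d$ has the familiar small-noise exit scale
\[
\exp\left(\frac{(\alpha-\beta)^2+o(1)}{\alpha\eta^2}\right).
\]
The horizon certified by Theorem~\ref{thm.scbf} does not grow as $\eta\to0$, and that certified by the repaired form of \eqref{eq.old} is $O(\eta^{-2})$.

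\section{Numerical Case Studies}

We evaluate Theorem~\ref{thm.explicit} on the data reported in \cite{Black}. The figures below come from the formulas, not from new simulations. They apply to continuous-time closed loops in which the barrier constraint is enforced without slack.

\subsection{Single-Integrator Robot}

The robot obeys $d\bb x=\bb u\,dt+0.003\,d\bb w$ in the plane, with $B=\|\bb x\|^2$, $\gamma=0.5$ and $T=1$. At the origin $\Gamma_B=1.8\times10^{-5}$ for every input. A drift bound that is feasible there with an empty reserve must therefore have $b(0)>0$.

The S-CBF trials in \cite{Black} use $(\alpha,\beta)=(0.1,0.01)$ and $(10,4)$. Their certified risks are about $0.505$ and $0.99$, yet neither produced a failure in $10^5$ runs. Condition \eqref{eq.noise} holds with $\eta(z)=0.006\sqrt z$, and both drift bounds are nonpositive on $[0.5,1]$. Since
\[
d(0.5)=2(1-\sqrt{0.5})/0.006>97.6,
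\]
Theorems~\ref{thm.main} and~\ref{thm.explicit} give $\rho\le2e^{-97.6^2/2}<10^{-2000}$ for the same two controllers.

\subsection{Highway Merging}

For a collision barrier with $T=4$, the study in \cite{Black} uses the sublevel sets $\{B<i/5\}$, $i=1,\dots,5$. Their noise bounds are $0.018$, $0.031$, $0.049$, $0.063$ and $0.076$. These values were estimated from simulations, and we take them as valid bounds. The product of the tabulated minimum risks, which is the smallest risk that the cascade can specify, is about $1.9\times10^{-4}$.

Take $b=0$ and a single reserve with $z_0=0.2$, the top of the first sublevel set. Approximating the step function of noise bounds by smooth nondecreasing majorants gives, in the limit,
\[
d(0.2)=0.2\left(\tfrac1{0.031}+\tfrac1{0.049}+\tfrac1{0.063}+\tfrac1{0.076}\right)>16.3.
\]
Thus the risk for this barrier is at most $\erfc(16.3/\sqrt8)<10^{-15}$. Alternatively, the reserve can be raised until $z_0=0.55$. Then $d(z_0)>6.8$ and the risk is below $7\times10^{-4}$, which meets the per-vehicle target of $9\times10^{-4}$ used in \cite{Black}.

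\section{Conclusion}

We bounded the risk of a class of barrier conditions containing S-CBFs and RA-CBFs by the crossing probability of one scalar diffusion. For the envelopes of Definition~\ref{def.env}, the bound is the exact worst case whenever it is below one and the initial barrier level is positive. A particular system may be safer, but certifying this requires information beyond the envelope, the initial level and reserve, and the horizon. As with other CBF results, feasibility of the constraint is a hypothesis. Drift bounds that are not convex where they are positive are not covered, and Remark~\ref{rem.convex} shows that they can have a different extremal process.

\end{document}
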